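# What Is a Cluster Worth to a Two-Level UCB Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

The HUCBC algorithm for bandits with pre-clustered arms uses UCB to choose a cluster and again to choose an arm inside it. Its analysis values each cluster at the mean of its best arm. We show that the algorithm acts on a different, explicit quantity, which can be much smaller. We determine the almost sure limit of HUCBC and, up to ties, the clusters to which it can converge with Bernoulli rewards. If the optimal cluster has at most six arms, the regret is almost surely logarithmic. With seven arms it can be linear, even without noise. The META hedge can also have linear regret. For HUCBC tuned to a known horizon, we obtain exact polynomial exponents of the expected regret. When the optimal cluster has 3, 4, 5 or 6 arms, the worst-case exponent is approximately 0.075, 0.575, 0.849 or 0.976.

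## 1 Introduction

In applications such as dose selection and server selection, the arms of a bandit come in groups. Bouneffouf, Parthasarathy, Samulowitz and Wistuba [2019] proposed HUCBC to exploit such a grouping together with historical observations. It pools the rewards of each cluster, picks the cluster with the largest upper confidence bound, and runs UCB within that cluster. Their Theorem 3 asserts logarithmic regret under every clustering, for a variant that coincides with HUCBC when there is no history. The reasoning is that the inner policy wastes only $O(\log t)$ plays, so a cluster eventually behaves like its best arm.

However, a cluster that is losing receives only $O(\log t)$ plays in total. Inner exploration can then occupy a constant fraction of its record forever. We therefore ask: *what value does HUCBC actually assign to a cluster, and when is it the mean of the best arm?*

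The answer is a one-dimensional minimization over the means in the cluster. It shows that the theorem just mentioned is false, and supplies a criterion to replace it. The same paper asks whether HUCBC has instance-independent bounds involving only the number of clusters and the size of the optimal cluster. For arbitrary clusterings, no such bound is sublinear once that size reaches seven. For the horizon-tuned algorithm, we find the best exponent at every size.

## 2 Related Work

Two-level policies originate with Pandey et al. [2007], and the treatment of history with Shivaswamy and Joachims [2012]. Jedor et al. [2019] and Carlsson et al. [2021] prove bounds for clustered arms under dominance assumptions on the optimal cluster. Gore and Chaporkar [2025] observe in simulations that two-level policies degrade when this cluster is heterogeneous. Guo et al. [2022] study hierarchies of UCB experts that all have access to the same arms.

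Starvation of a base learner is a known obstacle to combining bandit algorithms [Agarwal et al., 2017], and enlarging the master's bonus is a known remedy [Cutkosky et al., 2020]. The closest negative result is due to Arora et al. [2021]. They show that a UCB-type master over UCB learners can have expected regret $\tilde\Omega(T)$, because the regret of a base learner has a heavy tail.

Relative to these works, we provide 1) a failure that needs no randomness, with a criterion for when it occurs, 2) almost sure regret limits without a dominance assumption, 3) the exact cluster size and bonus at which failure becomes possible, and 4) matching upper and lower regret exponents.

Several of our tools are borrowed. The approximation of ordinary UCB by an allocation that equalizes all indices appears in Kalvit and Zeevi [2021] and Han et al. [2024]. Cowan and Katehakis [2015] analyze index policies along sample paths. Our lower bound on a rare event uses a change of measure, as in Lai and Robbins [1985] and Fan and Glynn [2021]. Comparing running minima of indices goes back to Weber [1992].

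## 3 Problem Setting

**Classical Bandit:** The arms are partitioned into clusters $A_1,\dots,A_C$, with $C\ge2$. Arm $k$ has i.i.d. rewards in $[0,1]$ with mean $\theta_k$, independently of the other arms. Put $M_i=\max_{k\in A_i}\theta_k$, and call an arm attaining this maximum a *top arm* of cluster $i$. We assume that the maxima are distinct, with $M_1>\dots>M_C$. Let $\Delta_k=M_1-\theta_k$ and $R(T)=\sum_{t\le T}\Delta_{k(t)}$, where $k(t)$ is the arm played in round $t$. A *Bernoulli instance* has Bernoulli rewards with all means in $(0,1)$.

Arm $k$ comes with a fixed number $H_k$ of historical observations from its reward distribution, and $H_i^c=\sum_{k\in A_i}H_k$. Let $\hat\theta_k(n)$ be the mean of its first $n$ observations. Let $n_k(t)$ count its observations before round $t$, including history, and let $N_i(t)=\sum_{k\in A_i}n_k(t)$.

**HUCBC:** Suppressing $t$ in the counts, define
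$$U_k(t)=\hat\theta_k(n_k)+\sqrt{\frac{2\log(t+H_k)}{n_k}},\qquad B_i(t)=\frac{\sum_{k\in A_i}n_k\hat\theta_k(n_k)}{N_i}+\kappa_i\sqrt{\frac{2\log(t+H_i^c)}{N_i}}.$$
The algorithm selects the cluster with the largest $B_i(t)$ and plays its arm with the largest $U_k(t)$. A zero count gives an infinite index, and ties are broken by a fixed order. As in the original definition, both levels use the global round $t$.

The original algorithm has $\kappa_i=1$. We allow any $\kappa_i>0$ in Section 4 and take $\kappa_i=1$ afterwards.

**Value of a Cluster:** For a vector $z$ and a number $u>\max_k z_k$, put
$$x_k=\frac1{(u-z_k)^2},\qquad X=\sum_kx_k,\qquad \varphi(z,u)=\frac{\sum_kx_kz_k}{X}+\frac{\kappa}{\sqrt X}.$$
Write $X_i(u)$ and $\varphi_i(u)$ when $z=(\theta_k)_{k\in A_i}$ and $\kappa=\kappa_i$. The *value* of cluster $i$ is
$$\boxed{V_i=\inf_{u>M_i}\varphi_i(u).}$$

The function $X_i$ is a decreasing bijection from $(M_i,\infty)$ to $(0,\infty)$. The function $\varphi_i$ is analytic, tends to $M_i$ as $u\downarrow M_i$, and tends to infinity as $u\to\infty$. Also $\min_{k\in A_i}\theta_k\le V_i\le M_i$, and $\varphi(\sigma z,\sigma u)=\sigma\varphi(z,u)$ for $\sigma>0$.

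## 4 The Limit of HUCBC for Classical Bandit

Throughout this section, $L_t=2\log t$ and $b_k(t)=\sqrt{L_t/n_k(t)}$.

**Theorem 1 (Arbitrary Clustering).** *Almost surely there are a cluster $j$, called the winner, and numbers $u_i>M_i$ for $i\ne j$, such that*
$$\varphi_i(u_i)=M_j\qquad(i\ne j).$$
*With $u_j=M_j$, every arm $k\in A_i$ other than the top arms of $j$ satisfies*
$$n_k(t)/L_t\longrightarrow(u_i-\theta_k)^{-2}.$$
*In particular, $M_j\ge V_i$ for all $i$. If $j\ne1$, then $R(T)/T\to M_1-M_j$. If $j=1$, then*
$$\frac{R(T)}{\log T}\longrightarrow\sum_{i\ne1}2\kappa_i\sqrt{X_i(u_i)}+\sum_{k\in A_1:\,\Delta_k>0}\frac2{\Delta_k},$$
*and the term for cluster $i$ is at most $2\kappa_i^2/(M_1-M_i)$.*

**Intuition behind Theorem 1:** If the inner policy has lowered every arm index to $u$, then arm $k$ has about $L_t/(u-\theta_k)^2$ observations. The cluster index is then about $\varphi_i(u)$. To concentrate on its best arm, the cluster must lower $u$ to $M_i$, so its index must pass through $V_i$. A competitor above $V_i$ blocks the way. Waiting does not help, because $L_t$ cancels from $\varphi_i$.

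*Proof.* We first identify the winner, then analyze the losing clusters, and finally the arms of the winner.

**Step 1:** Every cluster is played infinitely often. Indeed, $B_i(t)/\sqrt{L_t}$ stays bounded away from zero if $N_i$ is bounded, and tends to zero otherwise. The same argument within a cluster shows that every arm is played infinitely often. By the law of the iterated logarithm, almost surely
$$\hat\theta_k(n_k(t))=\theta_k+o(b_k(t)),\qquad U_k(t)=\theta_k+(1+o(1))b_k(t).\tag{1}$$
We work on a sample path where this and the strong law hold.

Eventually every arm played in cluster $i$ has index at least $M_i$. Its non-top arms therefore have $O(L_t)$ observations. Consequently, along any sequence of rounds,
$$N_i(t)/L_t\to\infty\quad\Longrightarrow\quad B_i(t)\to M_i.\tag{2}$$

**Step 2:** Among the clusters with $N_i(t)\ge\sqrt t$ infinitely often, let $j$ have the largest maximum. Take a large $t$ with $N_j(t)\ge\sqrt t$. For $t'\in[t,t^2]$ we have $N_j(t')\ge t'^{1/4}$, so $B_j(t')=M_j+o(1)$ by (2).

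A cluster with a smaller maximum can be chosen in such a round only if $N_i(t')=O(L_{t'})$. A cluster with a larger maximum has $N_i(t^2)<t$. Hence $N_j(t^2)\ge t^2-O(t)\ge t$, and the argument can be iterated. Thus $B_j(t)\to M_j$, and $N_i(t)=O(\sqrt t)$ for $i\ne j$.

Call a round *quiet* if $j$ is chosen. Every late interval $[t,2t]$ contains a quiet round. Moreover,
$$B_i\le M_j+o(1)\ \text{ in quiet rounds},\qquad B_i\ge M_j-o(1)\ \text{ when } i\text{ is chosen}.\tag{3}$$

**Step 3:** Fix $i\ne j$ and a top arm $0$ of $i$. Put $y(t)=N_i(t)/L_t$. We use the elementary fact that the limit points of a bounded sequence with $a_{r+1}\ge a_r-o(1)$ form an interval.

Since $y(t')\ge(1-o(1))y(t)$ for $t\le t'\le3t$, the upper and lower limits of $y$ are unchanged if we keep only quiet rounds. The lower limit is positive, by (3) and $B_i\ge\kappa_i/\sqrt y$. The upper limit is finite: use Step 2 if $M_i<M_j$, and (2) and (3) otherwise. By the elementary fact, every limit point of $y$ is a limit point along quiet rounds.

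Consider any sequence of rounds along which $n_k(t)/L_t\to x_k$ for all $k\in A_i$. Define $u$ by $X_i(u)=\sum_kx_k$. We claim:

- (a) $\lim B_i(t)\ge\varphi_i(u)$.
- (b) If arm $0$ is played in these rounds, then $x_k=(u-\theta_k)^{-2}$ for all $k$. Hence $U_0(t)\to u$ and $B_i(t)\to\varphi_i(u)$.

Let $v_k=\theta_k+x_k^{-1/2}$, the possibly infinite limit of $U_k(t)$. Suppose $\theta_k\le\theta_l$, and let $t'$ be the last round before $t$ in which $k$ was played. Comparing the two indices in that round gives
$$(1+o(1))\sqrt{L_{t'}/n_k(t)}-(1-o(1))\sqrt{L_{t'}/n_l(t)}\ \ge\ \theta_l-\theta_k\ \ge0.$$
This remains true with the larger $L_t$ in place of $L_{t'}$. Therefore $v_k\ge v_l$.

The differences $d_k=x_k-(u-\theta_k)^{-2}$ sum to zero and have the sign of $u-v_k$. As $\theta_k$ increases, they can thus change sign only from negative to positive. So $\sum_k\theta_kd_k\ge0$, which proves (a). In case (b) we also have $v_0\ge v_k$. All the $v_k$ are then equal, and their common value must be $u$.

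Now let $t_1<t_2<\cdots$ be the rounds in which arm $0$ is played. By (b), the sequence $U_0(t_r)$ is bounded and its limit points exceed $M_i$. It satisfies $U_0(t_{r+1})\ge U_0(t_r)-o(1)$, so its limit points form an interval.

Let $u$ be one of them. By (b) and (3), $\varphi_i(u)\ge M_j$. Also $X_i(u)$ is a limit point of $y$, hence one along quiet rounds. By (a) and (3), $\varphi_i(u)\le M_j$. As $\varphi_i$ is analytic and nonconstant, the interval is a single point $u_i$.

Claim (b) gives the asserted limits along $(t_r)$. Since $n_0(t_r)=H_0+r-1$, it also gives $L_{t_{r+1}}/L_{t_r}\to1$. The counts are monotone, so the limits hold along all rounds.

**Step 4:** Let $k$ be a non-top arm of $j$. It is eventually played only with index at least $M_j$, so $\limsup n_k/L_t\le(M_j-\theta_k)^{-2}$. Every late interval $[t/2,t]$ contains a play of a top arm of $j$ that has $\Omega(t)$ observations. In that round $U_k\le M_j+o(1)$, which gives the matching lower limit.

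The regret limits follow by summation. When $j=1$, the equation $\varphi_i(u_i)=M_1$ reads
$$\sum_{k\in A_i}\frac{\Delta_k}{(u_i-\theta_k)^2}=\kappa_i\sqrt{X_i(u_i)}.$$
The left side is at least $(M_1-M_i)X_i(u_i)$, which gives the last assertion. ∎

The necessary condition $M_j\ge V_i$ is also sufficient when it is strict.

**Theorem 2 (Possible Winners).** *Consider a Bernoulli instance with any history sizes. If $M_j>V_i$ for all $i\ne j$, then $j$ wins with positive probability.*

*Proof.* We shrink the other clusters until $j$ must win, and then restore them in small steps.

Choose $w_i>M_i$ and $\varepsilon>0$ with $\varphi_i(w_i)\le M_j-2\varepsilon$ for $i\ne j$. For $\sigma\in(0,1]$, let $\theta^\sigma$ be the instance in which the means outside $A_j$ are multiplied by $\sigma$. We exclude the finitely many $\sigma$ that create equal maxima. Let $P(\sigma)$ be the statement that, under $\theta^\sigma$, with positive probability $j$ wins and $u_i\ge\sigma w_i$ for all $i\ne j$.

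**Step 1:** Take $\sigma_0<\min_k\theta_k$ so small that $\sigma_0\varphi_i<M_j$ on $(M_i,w_i]$ for all $i\neq j$. Under $\theta^{\sigma_0}$, every other maximum is below $V_j$. By Theorem 1, $j$ wins almost surely, and $\sigma_0\varphi_i(u_i/\sigma_0)=M_j$ forces $u_i>\sigma_0w_i$. So $P(\sigma_0)$ holds.

It remains to find $\eta>0$ such that $P(\sigma)$ implies $P(\sigma')$ whenever $\sigma_0\le\sigma<\sigma'\le\min(1,\sigma+\eta)$.

**Step 2:** Write $\theta'=\theta^{\sigma'}$, and call every arm other than the top arms of $j$ *minor*. For minor arms, put $a_k=\sigma'(w_i-\theta_k)$ if $k\in A_i$ with $i\ne j$, and $a_k=M_j-\theta_k$ if $k\in A_j$. These numbers lie in a compact subset of $(0,\infty)$ that does not depend on $\sigma'$. For a small $\delta>0$, to be fixed in Step 3, consider the conditions
$$b_k(t)\ge(1-3\delta)a_k\quad\text{for all minor }k,\tag{4}$$
$$|\hat\theta_k(n_k(t))-\theta'_k|\le\delta\, b_k(t)\quad\text{for all }k.\tag{5}$$

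On the event in $P(\sigma)$, each minor $b_k(t)$ has a limit at least $(\sigma/\sigma')a_k$. The means $\theta^\sigma$ and $\theta'$ agree on $A_j$ and differ by at most $\eta$ elsewhere. If $\eta$ is small in terms of $\delta$, then by (1), condition (4) eventually holds, and so does (5) with $\delta/2$.

Thus for every large $t_0$ there is a finite binary record of observations giving these properties in round $t_0$. This record also has positive probability under $\theta'$. Condition on it.

Let $Y_k(r)$ be the centered sum of the next $r$ rewards of arm $k$. By the law of the iterated logarithm, for large $t_0$ there is probability at least $1/2$ that
$$|Y_k(r)|\le(\delta/2)\sqrt{rL_{\max(r,t_0)}}\quad\text{for all }k,r.$$
On this event, (5) holds for all $t\ge t_0$. For large $t_0$ it gives $|U_k-\theta'_k-b_k|\le2\delta b_k$.

**Step 3:** We show by induction that (4) persists. Suppose it holds in round $t$. The minor arms then have $O(L_t)$ observations, so (5) gives $B_j(t)\ge M_j-\varepsilon$ if $t_0$ is large.

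Suppose a minor arm $k$ is played. We claim that $U_k(t)\ge\theta'_k+a_k$. If $k\in A_j$, this holds because a top arm has index at least $M_j$.

If $k\in A_i$ with $i\ne j$ and the claim fails, every arm of $A_i$ has index below $\sigma'w_i$. Together with (4), this gives $b_l=(1+O(\delta))a_l$ for all $l\in A_i$. Hence
$$B_i(t)=\sigma'\varphi_i(w_i)+O(\delta),$$
uniformly in $\sigma'$. Fix $\delta$ so that the error is less than $\varepsilon$. Then $B_i(t)<B_j(t)$, a contradiction.

The claim implies $b_k(t)\ge(1-2\delta)a_k$. For large $t_0$, one more observation cannot violate (4). So (4) holds forever and $j$ wins. The claim also gives $u_i\ge\sigma'w_i$, which proves $P(\sigma')$. ∎

**Comparing Theorems 1 and 2:** If $V_1>M_2$, the regret is almost surely logarithmic, and therefore $\mathbb E[R(T)]=o(T)$. If $V_1<M_2$ on a Bernoulli instance, cluster 2 wins with positive probability, and $\mathbb E[R(T)]=\Theta(T)$. No fixed amount of history changes this criterion.

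We next determine when a cluster can be undervalued. Put
$$g_m(s)=s+\sqrt{(m-1)(1-s^2)},\qquad\kappa_m^*=\max_{0<s\le1}\big(g_m(s)-1/s\big).$$
By Cauchy–Schwarz, $g_m\le\sqrt m$.

**Lemma 3.** *Let $z\in\mathbb R^m$ have a distinguished coordinate $0$. With $h=u-z_0$ and $s=\sqrt{x_0/X}$,*
$$\varphi(z,u)\ge u-hs\big(g_m(s)-\kappa\big).$$
*For $m\ge2$, every $s\in(0,1)$ is attained, with equality, by setting the other coordinates to $u-\rho h$, where $\rho=s\sqrt{(m-1)/(1-s^2)}$.*

*Proof.* Since $z_k=u-x_k^{-1/2}$, we have $\varphi=u-X^{-1}\sum_k\sqrt{x_k}+\kappa X^{-1/2}$. Cauchy–Schwarz gives $\sum_k\sqrt{x_k}\le\sqrt X g_m(s)$, with equality when the other coordinates agree. Finally, $X^{-1/2}=hs$, and the stated $\rho$ solves $s^2=1/(1+(m-1)\rho^{-2})$. ∎

**Theorem 4 (Cluster Size).** *Every cluster of $m$ arms has $V=M$ if and only if $\kappa\ge\kappa_m^*$. Moreover, $\kappa_m^*\sim\sqrt m$ and $\kappa_6^*<1<\kappa_7^*$.*

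*Consequently, the original HUCBC has almost surely logarithmic regret whenever $|A_1|\le6$, whatever the sizes of the other clusters. For each $m\ge7$, it has linear expected regret on some Bernoulli instance with $|A_1|=m$.*

*Proof.* Distinguish a top arm in Lemma 3. Then
$$\varphi-M\ge hs\big(\kappa+1/s-g_m(s)\big),$$
which proves sufficiency.

Conversely, suppose $\kappa<g_m(s)-1/s$. Then $s<1$ and $s\sqrt m\ge sg_m(s)>1$, so $\rho>1$. The equality case with $z_0=1/2$ and small $h$ is therefore a cluster with $V<M=1/2$.

The asymptotics follow from $g_m\le\sqrt m$ and the choice $s=m^{-1/4}$. The tangent inequality $1/s\ge8/3-16s/9$ gives
$$g_6(s)-\frac1s\le\frac{25s}9+\sqrt{5(1-s^2)}-\frac83\le\frac{\sqrt{1030}}9-\frac83<1.$$
On the other hand, $g_7(5/7)-7/5=36/35$.

Since $\kappa_m^*$ is nondecreasing, the consequences follow from Theorems 1 and 2. For $m\ge7$, add a singleton cluster whose mean lies strictly between $V$ and $M$. ∎

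The theorem also gives a repair. Taking $\kappa_i\ge\kappa^*_{|A_i|}$ yields almost surely logarithmic regret on every instance, and no smaller multiplier does so for all competitors.

## 5 HUCBC with a Known Horizon

Theorem 1 does not give a rate for the expected regret, because unlucky early rounds occur while $\log t$ is still small. We now study $\mathrm{HUCBC}_T$, which has no history and uses $L=2\log T$ in both bonuses.

Its indices depend only on the counts and the observations. Write $U_k[n]$ and $B_i[n]$ for the indices after $n$ plays of an arm or a cluster, and put $W_i=\min_{n\le T}B_i[n]$. The processes $B_i[\cdot]$ are independent across clusters. Once some other cluster's index is below $W_i$, that cluster is never chosen again.

For a Bernoulli cluster and $0<w<M_i$, define
$$J_i(z,u)=\sum_{k\in A_i}\frac{2\,\mathrm{kl}(z_k,\theta_k)}{(u-z_k)^2},\qquad I_i(w)=\inf\{J_i(z,u):\varphi(z,u)\le w\}.$$
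Here $z\in[0,1]^{A_i}$, $u>\max_kz_k$, and $\mathrm{kl}$ is the Bernoulli relative entropy. Thus $I_i(w)$ is the least cost of making the cluster appear to have value at most $w$.

**Theorem 5 (Regret Exponent).** *Run $\mathrm{HUCBC}_T$ on a Bernoulli instance.*

1. *If one cluster has strictly the largest value, then with probability tending to one, the others are played $O(\log T)$ times.*
2. *$\mathbb E[R(T)]\le T^{(1-I_1(M_2))_++o(1)}$. Equality holds if $V_2=M_2$, and in particular if $|A_2|\le6$.*

We need a maximal inequality and two lemmas. For $0<\xi\le1$ and $T\ge2$,
$$\Pr\big[\exists n\le T:\ \hat\theta_k(n)<\theta_k-\xi\sqrt{L/n}\big]=O(L^2)\,T^{-4\xi^2},\tag{6}$$
with an absolute constant. To see this, split $[1,T]$ into $O(L^2)$ geometric blocks of ratio $1+1/L$. Hoeffding's maximal inequality bounds the probability for each block by $\exp(-2\xi^2L/(1+1/L))\le e^2T^{-4\xi^2}$.

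Both lemmas concern a single cluster of $m$ arms, so we drop its subscript.

**Lemma 6.** *Let $c\ge0$, and suppose a top arm satisfies $U_0[n]\ge M+c\sqrt{L/n}$ for all $n\le T$. After $N\in[m,T]$ plays of the cluster, put $N'=N-m+1$ and $s=\sqrt{n_0/N'}$. Then*
$$N(B[N]-M)\ge\sqrt{LN'}\,\big(c/s+1-g_m(s)\big)-(m-1).$$

*Proof.* Let $S_k$ be the total reward of arm $k$, and let $d=c\sqrt{L/n_0}$. By assumption, $S_0-n_0M\ge n_0d-\sqrt{Ln_0}$. Every other arm had index at least $M+d$ when last played, so
$$S_k-n_kM\ge(n_k-1)d-\sqrt{L(n_k-1)}-1.$$
This also holds when $n_k=1$. Sum over the arms, apply Cauchy–Schwarz to the terms with $k\ne0$, and add $\sqrt{LN}\ge\sqrt{LN'}$. ∎

**Lemma 7.** *For a Bernoulli cluster:*

- *(i) If $w_T\to w\in(0,M)$, then $\Pr[W\le w_T]\le T^{-\min(1,I(w))+o(1)}$.*
- *(ii) If $\varphi(z,u)<w$, then with probability at least $T^{-J(z,u)-o(1)}$, we have $B[n]<w$ for some $n=O(L)$. If $z=\theta$, this probability tends to one.*
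- *(iii) If $0<w<V$, then $I(w)>0$.*

*Proof.* **(i)** Let $\Gamma$ be the event that $\hat\theta_k(n)\ge\theta_k-\frac12\sqrt{L/n}$ for all $k$ and all $n\le T$. By (6), it fails with probability at most $T^{-1+o(1)}$.

Suppose that $\Gamma$ holds and $B[N]\le w_T$. Then $N\ge L$ because $w_T<1$, and $N=O(L)$ by Lemma 6 with $c=0$.

Let $u$ be the smallest index at which an arm was played during these $N$ plays. Suppose the last play at this index was of arm $k$, after $p$ earlier plays of that arm. All other indices were then at most $u$, so only $k$ was played afterwards. The final counts therefore satisfy
$$U_l[n_l]\le u\le U_l[n_l-1]\quad(l\ne k),\qquad U_k[p]=u\le U_k[n_k-1].\tag{7}$$
Some count is at least $L/m$, so $u=O(1)$. All the counts, and $p$, are at least $L/u^2$.

Divide the observations into $m+1$ blocks: one for each $l\ne k$, the first $p$ observations of $k$, and its remaining observations. A *record* consists of $k$ and the lengths and sums of these blocks. There are $L^{O(1)}$ possible records. By the Chernoff bound, each has probability at most $e^{-D}$, where
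$$D=\sum_{\text{blocks}}\text{length}\times\mathrm{kl}(\text{block mean},\text{true mean}).$$
It suffices to prove $\liminf D/\log T\ge I(w)$ for every sequence of records that arise in this way.

Pass to a subsequence along which $u$ converges (we keep its name) and
$$n_l/L\to x_l,\quad\hat\theta_l(n_l)\to z_l,\quad p/L\to x',\quad\hat\theta_k(p)\to z'.$$
By (7), $z_l=u-x_l^{-1/2}$ for $l\ne k$, and
$$z'=u-x'^{-1/2}\ \le\ \tilde z:=u-x_k^{-1/2}\ \le\ z_k.$$
Replacing $z_k$ by $\tilde z$ can only lower the limiting cluster index. It thus gives a feasible point for $I(w)$. It remains to show that the two blocks of arm $k$ contribute at least $x_k\,\mathrm{kl}(\tilde z,\theta_k)$ to $\liminf D/L$.

This is immediate if $x_k=x'$. Otherwise the limiting mean of the second block is at least
$$\zeta=\frac{x_k\tilde z-x'z'}{x_k-x'}=u-\frac1{\sqrt{x_k}+\sqrt{x'}}\ \ge\ z'+\frac1{2\sqrt{x'}}\ \ge\ \theta_k,$$
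where the last inequality uses $\Gamma$. The function $\mathrm{kl}(\cdot,\theta_k)$ is convex, and increasing above $\theta_k$. So the contribution is at least
$$x'\,\mathrm{kl}(z',\theta_k)+(x_k-x')\,\mathrm{kl}(\zeta,\theta_k)\ge x_k\,\mathrm{kl}(\tilde z,\theta_k).$$

**(ii)** Fix $\delta>0$, and put $x_k=(u-z_k)^{-2}$. Let $E$ be the event that $n|\hat\theta_k(n)-z_k|\le L^{2/3}$ for all $k$ and all $n\le\lceil(1+\delta)Lx_k\rceil$.

Under Bernoulli means $z$, Kolmogorov's inequality gives $\Pr[E]\to1$. On $E$, the log-likelihood ratio of $z$ to $\theta$ for these observations is at most $(1+\delta)J(z,u)\log T+O(L^{2/3})$. Under $\theta$, therefore, $\Pr[E]\ge T^{-(1+\delta)J(z,u)-o(1)}$.

Let $\tau_k$ be the first $n$ with $U_k[n]\le u$. We always have $\tau_k\ge L/u^2$, so on $E$ we have $\tau_k=(1+o(1))Lx_k$. An arm that has reached its $\tau_k$ is not played again until every other arm has reached its own. The counts thus pass through $(\tau_k)_k$, where the cluster index is $\varphi(z,u)+o(1)$. Let $\delta\downarrow0$.

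**(iii)** Suppose that $J(z,u)\to0$ along feasible points. Feasibility gives $X^{-1/2}\le w$, so $u$ is bounded. Pinsker's inequality gives $|z_k-\theta_k|=o(u-z_k)$ for every $k$. Hence eventually $u>M$, and $\varphi(z,u)=\varphi(\theta,u)+o(1)\ge V-o(1)$. This contradicts $w<V$. ∎

*Proof of Theorem 5.* For part 1, choose $w$ strictly between the two largest values. By (i) and (iii), the cluster of largest value has $W>w$ with probability tending to one. By (ii) with $z=\theta$, each other cluster falls below $w$ within $O(L)$ plays, again with probability tending to one.

For the upper bound in part 2, the Azuma–Hoeffding inequality gives, with probability $1-O(T^{-3})$,
$$|\hat\theta_k(n)-\theta_k|\le\sqrt{L/n},\qquad B_i[n]\le M_i+2\sqrt{L/n}$$
for all $k$, $i$ and $n\le T$. Suppose also that $W_1>M_2+1/L$. Then each other cluster is played at most $4L^3+1$ times, and each suboptimal arm of $A_1$ at most $4L/\Delta_k^2+1$ times. Hence
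$$\mathbb E[R(T)]\le O(L^3)+T\Pr[W_1\le M_2+1/L],$$
and (i) applies.

For the lower bound, take a nearly optimal point for $I_1(M_2)$ and multiply it by a number slightly below one. The resulting $(z,u)$ has nearly the same cost, and $\varphi(z,u)<w<M_2=V_2$ for some $w$.

By (ii), cluster 1 falls below $w$ within $O(L)$ plays with probability at least $T^{-J_1(z,u)-o(1)}$. Independently, $W_2>w$ with probability tending to one. When both events occur, $R(T)\ge(M_1-M_2)(T-O(L))$. Finally, $R(T)\ge M_1-M_2$ for $T\ge C$, which covers the case $I_1(M_2)\ge1$. ∎

We can now take the worst case. Define
$$c_m=\max_{0\le s\le1}s\big(g_m(s)-1\big),\qquad\alpha_m=\big(1-4(1-c_m)_+^2\big)_+.$$
To three decimals:

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $c_m$ | 0 | 0.322 | 0.519 | 0.674 | 0.806 | 0.922 | $>1$ |
| $\alpha_m$ | 0 | 0 | 0.075 | 0.575 | 0.849 | 0.976 | 1 |

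**Theorem 8 (Adversarial Clustering).** *Let $m=|A_1|$. For all reward distributions on $[0,1]$ and all $T\ge2$, $\mathrm{HUCBC}_T$ satisfies*
$$\mathbb E[R(T)]\le\sqrt{2(C+m)T\log T}+C+m+O(T^{\alpha_m}\log^2T),$$
*with an absolute constant. The exponent is exact: over Bernoulli instances with $|A_1|=m$,*
$$\sup\ \limsup_{T\to\infty}\frac{\log\mathbb E[R(T)]}{\log T}=\alpha_m.$$

*Proof.* **Step 1:** The bound is trivial for $m\ge7$ and for bounded $T$. So let $m\le6$, in which case $c_m<1$ by Theorem 4. Take $T$ large enough that $L\ge2m$ and $c=c_m+2m/L<1$. By (6), the hypothesis of Lemma 6 holds for cluster 1, except with probability $O(L^2)T^{-4(1-c_m)^2}$.

When it holds, $B_1[N]\ge M_1$ for all $N\le T$. For $N\le L$, the bonus alone is at least one. For $N>L$, apply Lemma 6 with $N'\ge L/2$ and
$$c/s+1-g_m(s)\ge(c-c_m)/s\ge2m/L.$$

Hence every other cluster, and every arm of $A_1$, has index at least $M_1$ whenever it is chosen. If such a cluster or arm is chosen $n$ times, its total reward is at least $nM_1-\sqrt{Ln}-1$.

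Sum these $C-1+m$ inequalities and apply Cauchy–Schwarz. The total reward falls short of $TM_1$ by at most $\sqrt{L(C+m)T}+C+m$. On the exceptional event the shortfall is at most $T$. Its expectation is $\mathbb E[R(T)]$, which proves the bound.

**Step 2:** Let $(z,u)$ be feasible for $I_1(M_2)$, and distinguish a best arm in Lemma 3. Then $u-hc_m<M_1$, so $M_1-z_0>(1-c_m)h$. Pinsker's inequality gives $J_1(z,u)\ge4(1-c_m)_+^2$. By Theorem 5, the supremum is at most $\alpha_m$.

**Step 3:** The supremum is nonnegative, which settles $m=1$. For $m\ge2$, let $s\in(0,1)$ attain $c_m$, and let $0<c<\min(1,c_m)$. For small $h$, put $u=1/2+ch$.

Give cluster 1 one arm of mean $1/2$ and $m-1$ arms of mean $u-\rho h$. The latter mean is below $1/2$, since
$$c<c_m\le s\sqrt{(m-1)(1-s^2)}\le\rho.$$
Let cluster 2 be a single arm of mean $u-hc_m<1/2$.

Take $z_0=u-h$ and leave the other means of cluster 1 unchanged. By Lemma 3, this point is feasible. Therefore
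$$I_1(M_2)\le\frac{2\,\mathrm{kl}\big(\tfrac12-(1-c)h,\tfrac12\big)}{h^2}\longrightarrow4(1-c)^2\qquad(h\downarrow0).$$
Apply the equality case of Theorem 5, and let $c\uparrow\min(1,c_m)$. ∎

**Comparing Theorems 4 and 8:** Six arms is the limit for typical runs, but the expected regret deteriorates earlier. On fixed Bernoulli instances, $\mathrm{HUCBC}_T$ always has subpolynomial expected regret exactly when $m\le2$. It has an instance-independent bound $O(\sqrt{CT\log T})$ exactly when $m\le3$.

## 6 META Algorithm

META is meant to protect against a poor clustering. It treats HUCBC and HUCB, which maximizes $U_k(t)$ over all arms, as two arms of a UCB policy. The index of each strategy is its average reward plus $\sqrt{L_t/n}$, where $n$ counts the rounds in which it was selected.

We take both strategies to use the global round $t$, as their indices are written. The original description does not say whether they share observations, so we cover both possibilities.

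**Theorem 9.** *Let the rewards be constant, with no history. Let cluster 1 contain one arm with reward $3/4$ and 300 arms with reward $1/4$. Let cluster 2 be a single arm with reward $1/2$. With shared or separate observations, META has*
$$R(T)\ge\tfrac14(T-4\log T-2).$$

*Proof.* We prove the following by induction on $t$. If either strategy plays the best arm in round $t$, or HUCB plays the arm with reward $1/2$, then that arm has at most $L_t$ observations in the strategy's data. This is clear for $t=1$.

Assume it holds before round $t$, and consider a round $2\le t'\le t$. Write $L=L_{t'}\ge1$. In each strategy's data, the best arm has at most $2L$ observations. Also, HUCB has played the arm with reward $1/2$ at most $2L$ times.

HUCBC can choose cluster 1 with $N>0$ observations only if
$$\tfrac14+L/N+\sqrt{L/N}\ge\tfrac12.$$
This forces $N\le24L$. As the same holds in earlier rounds, HUCBC has played in cluster 1 at most $25L$ times.

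Its META index is therefore at least $3/8$. Indeed, if it has been selected at least $50L$ times, its average reward is at least $3/8$. Otherwise its average is at least $1/4$ and its bonus exceeds $1/8$.

After $N$ selections, the META index of HUCB is at most
$$\tfrac14+\tfrac32L/N+\sqrt{L/N},$$
which is below $3/8$ for $N\ge100L$. So HUCB has been selected at most $101L_t$ times before round $t$.

The 300 poor arms thus have at most $126L_t$ observations in total. In either strategy's data, one of them has index at least $1/4+\sqrt{300/126}>7/4$. An arm preferred to it must have bonus greater than one, and hence fewer than $L_t$ observations. This completes the induction.

The best arm is therefore played at most $2(L_T+1)$ times, and every other play costs at least $1/4$. ∎

## 7 Worked Examples

**Seven Arms without Noise:** Let cluster 1 have constant rewards $0.8$ on arm $0$ and $0.5$ on six other arms. Let cluster 2 be one arm with constant reward $0.798$. There is no history. At $u=1$, the weights $x_k$ are 25 for arm $0$ and 4 for each other arm. They sum to 49, and $\varphi_1(1)=39/49<0.798$.

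We check by induction that every arm played in cluster 1 has index above 1. Suppose this holds before round $t$, and that all seven indices are at most 1 in round $t$. Then $N_1\ge49L_t$, and $L_t>4$ because $t\ge8$. The induction hypothesis gives $n_0\le25L_t+1$. Hence
$$B_1(t)\le0.5+0.3\cdot\frac{25.25}{49}+\frac17<0.798\le B_2(t),$$
and cluster 1 is not chosen.

So for every $T$, HUCBC plays the optimal cluster at most $98\log T+7$ times. This is a deterministic counterexample to Theorem 3 of Bouneffouf et al. [2019].

**Large Clusters:** Suppose a cluster has one arm of mean $a+\Delta$ and $m-1$ arms of mean $a$. Taking $u=a+2\Delta$ gives
$$a\le V\le a+\Delta\left(\frac4{m+3}+\frac2{\sqrt{m+3}}\right).$$
As $m$ grows, the value tends to the mean of the poor arms. With 97 arms, the cluster retains less than a quarter of its best arm's advantage.

## 8 Conclusions

HUCBC ranks a cluster by the lowest index it passes through while exploring its own arms. This value determines the possible limits of the algorithm, the threshold between six and seven arms, and the smallest bonus that removes the failure. Its large-deviation counterpart gives the regret exponents when the horizon is known.

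We leave two questions open: 1) What is the exact order of the expected regret of the anytime algorithm when $V_1>M_2$, where we prove only $o(T)$, and what happens when $V_1=M_2$? 2) What replaces the value of a cluster for the contextual algorithm HLINUCBC?

## References

- Agarwal, A.; Luo, H.; Neyshabur, B.; and Schapire, R. 2017. Corralling a band of bandit algorithms. *COLT*.
- Arora, R.; Marinov, T. V.; and Mohri, M. 2021. Corralling stochastic bandit algorithms. *AISTATS*.
- Bouneffouf, D.; Parthasarathy, S.; Samulowitz, H.; and Wistuba, M. 2019. Optimal exploitation of clustering and history information in multi-armed bandit. *IJCAI*; arXiv:1906.03979.
- Carlsson, E.; Dubhashi, D.; and Johansson, F. D. 2021. Thompson sampling for bandits with clustered arms. *IJCAI*.
- Cowan, W., and Katehakis, M. N. 2015. Minimal-exploration allocation policies: asymptotic, almost sure, arbitrarily slow growing regret. arXiv:1505.02865.
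- Cutkosky, A.; Das, A.; and Purohit, M. 2020. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115.
- Fan, L., and Glynn, P. W. 2021. The fragility of optimized bandit algorithms. arXiv:2109.13595.
- Gore, A., and Chaporkar, P. 2025. Clus-UCB: a near-optimal algorithm for clustered bandits. arXiv:2508.02909.
- Guo, Q.; Wang, S.; and Zhu, J. 2022. Regret analysis for hierarchical experts bandit problem. arXiv:2208.05622.
- Han, Q.; Khamaru, K.; and Zhang, C.-H. 2024. UCB algorithms for multi-armed bandits: precise regret and adaptive inference. arXiv:2412.06126.
- Jedor, M.; Louëdec, J.; and Perchet, V. 2019. Categorized bandits. *NeurIPS*.
- Kalvit, A., and Zeevi, A. 2021. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*.
- Lai, T. L., and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6:4–22.
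- Pandey, S.; Chakrabarti, D.; and Agarwal, D. 2007. Multi-armed bandit problems with dependent arms. *ICML*.
- Shivaswamy, P., and Joachims, T. 2012. Multi-armed bandit problems with history. *AISTATS*.
- Weber, R. 1992. On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2:1024–1033.
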